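# A Short Proof of the Mean Square Stabilization Theorem for Vector LTI Systems over Power Constrained Lossy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the necessary and sufficient condition of Xu, Mo and Xie for mean square stabilization of a two-dimensional LTI system over a Gaussian channel with i.i.d. packet drops. As in their work, the initial state is Gaussian, there is no process noise, and the encoder has noiseless channel feedback. The scheduler always serves the coordinate with the larger weighted error variance. Its analysis is a single one-step inequality, and the same inequality gives the exact condition in every dimension. In these results the power limit is imposed given the history of packet drops, as the original arguments implicitly require. If it is imposed only on the unconditional mean, the original condition is sufficient but not necessary in general, and the exact condition for that case is also derived.

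## I. Introduction

A wireless link in a control loop both loses packets and corrupts those it delivers. A basic question is how unstable a plant can be if it is to be stabilized across such a link.

The answer is known for Gaussian channels [3], [4], for noiseless digital channels [5] and for channels with multiplicative noise [6]. Xu, Xie and Xiao [2] combined fading with Gaussian noise. They obtained an exact condition for scalar plants, and separate necessary and sufficient conditions for vector plants. For vector plants the obstacle is that the unstable modes must share a channel whose quality is random. The same obstacle appears for digital channels of random rate [7], and Sahai and Mitter [8] showed that giving the modes different priorities can help.

Xu, Mo and Xie [1, Theorem 2] closed the gap for two real modes and a lossy channel. Their scheduler works in rounds of random length. Its analysis uses negative binomial moments, an exponential martingale tuned by a transcendental equation, optional stopping, and a sum over rounds. They left general higher-dimensional systems open. Later papers treat fading channels [9], Markov channels [10] and block fading with power adaptation [11]. We know of no proof of the two-mode theorem that avoids rounds and stopping times.

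This paper uses a greedy scheduler instead. Let $V_1,V_2$ be the error variances of the two modes, weighted by their growth, and always serve the larger. The proof rests on two facts:

- The geometric mean $\sqrt{V_1V_2}$ evolves in the same way whichever mode is served.
- A mode that is not served lies below this geometric mean.

These facts give a scalar linear recursion whose two rates are exactly the two quantities in the theorem. Taking geometric means over subsets of modes extends the proof to dimension $N$.

Serving the largest error is an old rule. It is the maximum-error-first protocol of [12], and on a logarithmic scale it is the longest-queue-first rule of queueing theory [13]; see [14] for the large deviations optimality of a related rule. The encoder is that of Schalkwijk and Kailath [15], the reduction of control to estimation follows [16], and the converse is the entropy argument of [2], [4], [7]. These three standard parts are proved below for completeness. The simplification lies in the analysis by geometric means.

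One point in the statement of [1] needs correction. Its power constraint is written as $\mathbb E\{s_t^2\}\le P$, whereas its arguments use this bound conditionally on past packet drops. We prove the theorem under the conditional constraint. We also show that its "only if" part is false under the unconditional one, and determine what replaces it.

Section II gives the model and two standard lemmas. Section III proves the theorem of [1] and uses nothing that comes later. Section IV treats $N$-dimensional systems and the unconditional constraint, and Section V concludes.

## II. Problem Formulation and Preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^N,\quad u_t\in\mathbb R, \tag{1}$$
with $(A,B)$ stabilizable. As in [1], $A$ has no eigenvalue inside the unit circle. We list its eigenvalues with multiplicity, so that $|\lambda_1|\ge\dots\ge|\lambda_N|\ge1$. The initial state $x_0$ is Gaussian with mean zero and covariance $\Sigma>0$.

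The channel is
$$r_t=\gamma_ts_t+n_t, \tag{2}$$
where $\gamma_t\in\{0,1\}$, $\Pr(\gamma_t=0)=\epsilon$, and $n_t$ is Gaussian with mean zero and variance $\sigma_n^2>0$. The variables $x_0,\gamma_0,n_0,\gamma_1,n_1,\dots$ are independent.

The input $s_t$ may be any measurable function of $x_0$ and $(r_j,\gamma_j)_{j<t}$, which includes any function of the states observed so far. The control $u_t$ may be any measurable function of $(r_j,\gamma_j)_{j\le t}$. The plant is *mean square stabilizable* if some choice of these functions gives $\mathbb E\{\|x_t\|^2\}\to0$.

Write $\mathbb E_t$ for expectation given the *drop history* $\gamma_0,\dots,\gamma_{t-1}$. The power constraint, with $P>0$, is
$$\mathbb E_t\{s_t^2\}\le P\qquad\text{for all }t. \tag{3}$$

**Remark 1.** Constraint (3) implies $\mathbb E\{s_t^2\}\le P$, so the sufficiency results below hold under both constraints. The encoder of [1] satisfies (3), because its variance recursion requires the error to be normalized by its variance given the drop history. The converse that [1] quotes from [2] bounds the information in each channel use, *given the past*, by the capacity at power $P$. That step needs a conditional constraint, and Theorem 3 below shows that the conclusion fails without one.

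Define $\delta=\sigma_n^2/(\sigma_n^2+P)$ and
$$\rho_k=|\lambda_1\cdots\lambda_k|^{2/k}\,\mathbb E\{\delta^{\gamma_0/k}\}=|\lambda_1\cdots\lambda_k|^{2/k}\left(\epsilon+(1-\epsilon)\delta^{1/k}\right). \tag{4}$$

The first lemma reduces control to estimation of $x_0$.

**Lemma 1** (cf. [16]). *Let $\hat x_t$ be a square integrable estimate available to the controller at time $t$, and let $e_t=x_0-\hat x_t$. If $\mathbb E\{\|A^te_t\|^2\}\to0$, then some controller gives $\mathbb E\{\|x_t\|^2\}\to0$.*

*Proof.* Choose $K$ so that $F=A+BK$ has spectral radius less than one, and set
$$u_t=K\Big(A^t\hat x_t+\sum_{j<t}A^{t-1-j}Bu_j\Big)=K(x_t-A^te_t).$$
Then $x_{t+1}=Fx_t-BKA^te_t$, so
$$\|x_t\|_{L^2}\le\|F^t\|\,\|x_0\|_{L^2}+\sum_{j<t}\|F^{t-1-j}BK\|\,\|A^je_j\|_{L^2}.$$
The first term tends to zero. So does the sum, which is the convolution of a summable sequence with a sequence tending to zero. ∎

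The second lemma bounds the state from below. Its proof uses elementary properties of differential entropy [18], including the bound $h(z)\le\frac k2\ln(2\pi e\,\mathbb E\{\|z\|^2\}/k)$ for a random vector $z\in\mathbb R^k$.

**Lemma 2** (cf. [2], [7]). *Let $c>0$ be the smallest eigenvalue of $\Sigma$, and let $1\le k\le N$. For any encoder and controller with finite powers $P_j=\mathbb E_j\{s_j^2\}$,*
$$\mathbb E_t\{\|x_t\|^2\}\ge c\,|\lambda_1\cdots\lambda_k|^{2t/k}\prod_{j<t}\left(1+\frac{P_j}{\sigma_n^2}\right)^{-\gamma_j/k}. \tag{5}$$

*Proof.* Choose a $k\times N$ matrix $Q$ with orthonormal rows such that
$$\det\big(QA^t(QA^t)'\big)\ge|\lambda_1\cdots\lambda_k|^{2t}.$$
For $A=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$, take $Q=[I_k\ \ 0]$. For general $A$, take as rows the $k$ leading left singular vectors of $A^t$. This works by Weyl's inequality: the product of the $k$ largest singular values of a matrix is at least the product of its $k$ largest eigenvalue moduli [19, Theorem 3.3.2].

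Condition throughout on the drop history up to time $t$. This changes neither the joint law of $x_0$ and the noises nor the power $P_j$ of $s_j$. Put $r=(r_0,\dots,r_{t-1})$ and $y=QA^tx_0$. The input $s_j$ is a function of $x_0$ and the earlier outputs, and $n_j$ is independent of these. Hence
$$I(y;r)\le I(x_0;r)\le\sum_{j<t}\big(h(r_j)-h(n_j)\big)\le J:=\sum_{j<t}\frac{\gamma_j}{2}\ln\left(1+\frac{P_j}{\sigma_n^2}\right).$$

The vector $y$ is Gaussian, and its covariance $C$ satisfies $\det C\ge c^k|\lambda_1\cdots\lambda_k|^{2t}$. By (1), $Qx_t-y$ is a function of $r$. Therefore
$$\tfrac12\ln\big((2\pi e)^k\det C\big)-J\le h(y\mid r)=h(Qx_t\mid r)\le\tfrac k2\ln\big(2\pi e\,\mathbb E_t\{\|x_t\|^2\}/k\big).$$
Rearranging gives (5). ∎

## III. Greedy Scheduler for Two-Dimensional Systems

### A. Encoder and Decoder Design

The following design works for any $N$. Start from $\hat x_0=0$, and write $e_t=x_0-\hat x_t$ and $p_{i,t}=\mathbb E_t\{e_{i,t}^2\}$. At time $t$, a scheduler that depends only on the drop history selects a coordinate $i=i_t$. The encoder and decoder are
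$$s_t=\sqrt{\frac{P}{p_{i,t}}}\;e_{i,t},\qquad \hat x_{i,t+1}=\hat x_{i,t}+\gamma_t\frac{\sqrt{Pp_{i,t}}}{P+\sigma_n^2}\,r_t, \tag{6}$$
and the other estimates are unchanged. Thus (3) holds with equality.

If $\gamma_t=1$, then
$$e_{i,t+1}=\delta e_{i,t}-\frac{\sqrt{Pp_{i,t}}}{P+\sigma_n^2}\,n_t,$$
whose conditional second moment is $\delta^2p_{i,t}+\delta(1-\delta)p_{i,t}=\delta p_{i,t}$. Hence
$$p_{i_t,t+1}=\delta^{\gamma_t}p_{i_t,t},\qquad p_{j,t+1}=p_{j,t}\quad(j\ne i_t). \tag{7}$$
Since $p_{i,0}=\Sigma_{ii}>0$, every $p_{i,t}$ is positive and can be computed at both ends of the channel. The coordinates of $x_0$ need not be independent.

### B. Scheduler Design

Let $A=\mathrm{diag}(\lambda_1,\lambda_2)$ and $V_{i,t}=\lambda_i^{2t}p_{i,t}$.

> **Algorithm 1: Greedy Scheduler**
>
> At time $t$, serve a coordinate $i_t$ for which $V_{i,t}$ is largest. Break ties in favor of the smaller index.

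### C. Stability Results

**Theorem 1** ([1, Theorem 2]). *Let $A=\mathrm{diag}(\lambda_1,\lambda_2)$ with real $\lambda_i$ and $|\lambda_1|\ge|\lambda_2|\ge1$. The plant (1) is mean square stabilizable over the channel (2) under the constraint (3) if and only if*
$$\ln|\lambda_1|<-\tfrac12\ln\big(\epsilon+(1-\epsilon)\delta\big),\qquad \ln|\lambda_1|+\ln|\lambda_2|<-\ln\big(\epsilon+(1-\epsilon)\sqrt\delta\big), \tag{8}$$
*that is, if and only if $\rho_1<1$ and $\rho_2<1$.*

*Proof. Sufficiency.* Use (6) with Algorithm 1, and put $M_t=\sqrt{V_{1,t}V_{2,t}}$. Whichever coordinate is served, (7) gives $M_{t+1}=|\lambda_1\lambda_2|\,\delta^{\gamma_t/2}M_t$. Thus
$$\mathbb E\{M_t\}=\rho_2^tM_0 .$$

If coordinate $i$ is served, then $V_{i,t+1}=\lambda_i^2\delta^{\gamma_t}V_{i,t}$. If it is not, then $V_{i,t}$ is the smaller of the two values, so $V_{i,t+1}=\lambda_i^2V_{i,t}\le\lambda_i^2M_t$. In both cases
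$$V_{i,t+1}\le\lambda_1^2\big(\delta^{\gamma_t}V_{i,t}+M_t\big). \tag{9}$$
Since $\gamma_t$ is independent of $V_{i,t}$,
$$\mathbb E\{V_{i,t+1}\}\le\rho_1\,\mathbb E\{V_{i,t}\}+\lambda_1^2M_0\,\rho_2^t .$$
As $\rho_1,\rho_2<1$, it follows that $\mathbb E\{\|A^te_t\|^2\}=\mathbb E\{V_{1,t}+V_{2,t}\}\to0$. Lemma 1 now applies.

*Necessity.* Insert $P_j\le P$ in (5) and take expectations. This gives
$$\mathbb E\{\|x_t\|^2\}\ge c\,\rho_k^t\qquad(1\le k\le N), \tag{10}$$
so stabilizability forces $\rho_1<1$ and $\rho_2<1$. ∎

**Remark 2.** Theorem 1 also holds if the expectation in (3) is conditioned on the past outputs as well. Necessity is immediate, since fewer encoders are allowed. For sufficiency, write $x_{2,0}=\beta x_{1,0}+w$ with $w$ independent of $x_{1,0}$, and run the scheme on $(x_{1,0},w)$. Given the drop history, (6) is then the Gaussian conditional mean update. The errors are therefore independent of the past outputs, and the conditional power is $P$. The error in $x_{2,0}$ gains the term $\beta e_{1,t}$, which is harmless because $|\lambda_2|\le|\lambda_1|$.

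## IV. Greedy Scheduler for $N$-Dimensional Systems

### A. Scheduler Design

After a change of basis, $A$ is in real Jordan form, with coordinate $i$ in a block of eigenvalue modulus $|\lambda_i|$. Fix $\eta>0$ and put $a_i=(1+\eta)|\lambda_i|^2$. We use (6) and Algorithm 1 with $V_{i,t}=a_i^tp_{i,t}$.

The entries in column $i$ of $A^t$ are bounded by $|\lambda_i|^t$ times a polynomial in $t$. Hence there are constants $\kappa_t\to0$ with
$$\mathbb E\{\|A^te_t\|^2\}\le\kappa_t\sum_i\mathbb E\{V_{i,t}\}. \tag{11}$$
By Lemma 1, it is enough to keep each $\mathbb E\{V_{i,t}\}$ bounded.

### B. Stability Results

**Theorem 2.** *In the setting of Section II, for any $N$, the plant (1) is mean square stabilizable over the channel (2) under the constraint (3) if and only if $\rho_k<1$ for all $k$, that is,*
$$\sum_{i=1}^k\ln|\lambda_i|<-\frac k2\ln\big(\epsilon+(1-\epsilon)\delta^{1/k}\big),\qquad k=1,\dots,N. \tag{12}$$

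The next lemma takes the place of (9). For a nonempty set $S\subseteq\{1,\dots,N\}$, let $M_{S,t}$ and $a_S$ be the geometric means of $V_{i,t}$ and $a_i$ over $i\in S$.

**Lemma 3.** *Under Algorithm 1,*
$$M_{S,t+1}\le a_S\max\Big\{\delta^{\gamma_t/|S|}M_{S,t},\ \max_{j\notin S}M_{S\cup\{j\},t}\Big\}, \tag{13}$$
*where a maximum over the empty set is zero.*

*Proof.* If $i_t\in S$, then $M_{S,t+1}=a_S\delta^{\gamma_t/|S|}M_{S,t}$ by (7). If $i_t\notin S$, then $M_{S,t+1}=a_SM_{S,t}$. In that case $M_{S,t}\le M_{S\cup\{i_t\},t}$, because adjoining the largest value cannot lower a geometric mean. ∎

*Proof of Theorem 2.* Necessity follows from (10). For sufficiency, choose $\eta$ so that $q=(1+\eta)\max_k\rho_k<1$. Then $a_S\,\mathbb E\{\delta^{\gamma_t/|S|}\}\le(1+\eta)\rho_{|S|}\le q$ for every $S$. Bounding the maxima in (13) by sums gives
$$\mathbb E\{M_{S,t+1}\}\le q\,\mathbb E\{M_{S,t}\}+a_S\sum_{j\notin S}\mathbb E\{M_{S\cup\{j\},t}\}. \tag{14}$$

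The sum involves only larger sets, and it is empty for the full set. By downward induction on $|S|$, every sequence $\mathbb E\{M_{S,t}\}$ is bounded. Taking $S=\{i\}$ and using (11) completes the proof. ∎

**Remark 3.** The same proof covers i.i.d. real fading gains $\gamma_t$ that are known to the decoder and fed back. Replace the denominator in (6) by $\gamma_t^2P+\sigma_n^2$, and replace $\delta^{\gamma_t}$ throughout by $d_t=\sigma_n^2/(\sigma_n^2+\gamma_t^2P)$. In Lemma 2, the $j$th term of $J$ becomes $\frac12\ln(1+\gamma_j^2P_j/\sigma_n^2)$. Under (3), the exact condition is $|\lambda_1\cdots\lambda_k|^{2/k}\,\mathbb E\{d_0^{1/k}\}<1$ for all $k$.

### C. The Unconditional Power Constraint

If only $\mathbb E\{s_t^2\}$ is limited, the encoder can answer a rare burst of drops with high power at little average cost. This idea comes from the work of Sahai and Xu on anytime reliability [17]. Combined with Lemma 3, it gives the following result, which is proved in the Appendix.

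**Theorem 3.** *In the setting of Section II, replace (3) by $\mathbb E\{s_t^2\}\le P$ for all $t$. Then the plant (1) is mean square stabilizable over the channel (2) if and only if*
$$\epsilon|\lambda_1|^2<1\qquad\text{and}\qquad\sum_{i=1}^N\ln|\lambda_i|<\frac{1-\epsilon}{2}\ln\frac1\delta. \tag{15}$$

### D. An Example

Take the channel used in [1], with $P=\sigma_n^2=1$ and $\epsilon=0.7$. Let $A$ be diagonal, $B=[1,\dots,1]'$ and $\ell_i=\ln|\lambda_i|$. For $N=3$, condition (12) reads
$$\ell_1<0.0812\ldots,\qquad \ell_1+\ell_2<0.0919\ldots,\qquad \ell_1+\ell_2+\ell_3<0.0958\ldots$$
The greedy scheduler therefore stabilizes the plant with $\ell=(0.07,0.02,0.005)$. The adaptive TDMA condition of [1, Theorem 1] does not cover this plant, since it would need channel shares $\alpha_1>0.82$ and $\alpha_2>0.20$.

Condition (15) reads $\ell_1<0.1783\ldots$ and $\sum_i\ell_i<0.1039\ldots$. The two-dimensional plant with $\ell=(0.09,0.01)$ satisfies (15) and violates both inequalities in (8). Thus (8) is not necessary under the unconditional constraint.

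## V. Conclusions

With the power limited given the drop history, the two-mode theorem of [1] follows from the one-step inequality (9) and standard coding and entropy arguments. The same inequality, applied to subsets of modes, gives the exact condition in every dimension, and also the exact condition under an unconditional power limit. Process noise, drops with memory and imperfect feedback are not treated here.

## Appendix

*Proof of Theorem 3. Necessity.* Apply (5) with $k=1$ on the event that the first $t$ packets are all dropped. This gives $\mathbb E\{\|x_t\|^2\}\ge c(\epsilon|\lambda_1|^2)^t$, so the first inequality in (15) is necessary.

Next, $P_j$ is independent of $\gamma_j$ and $\mathbb E\{P_j\}\le P$. By concavity of the logarithm,
$$\mathbb E\{\gamma_j\ln(1+P_j/\sigma_n^2)\}\le(1-\epsilon)\ln(1/\delta).$$
Now (5) with $k=N$ and Jensen's inequality for the exponential give
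$$\mathbb E\{\|x_t\|^2\}\ge c\,\big(|\lambda_1\cdots\lambda_N|^2\,\delta^{1-\epsilon}\big)^{t/N}.$$
So the second inequality in (15) is also necessary.

*Sufficiency.* For powers $0<P_-<P<P_+$, write $\delta_\pm=\sigma_n^2/(\sigma_n^2+P_\pm)$. By (15), we can take $\eta$ small, $P_-$ close to $P$ and $P_+$ large, so that
$$\sum_i\ln a_i<(1-\epsilon)\ln(1/\delta_-),\qquad q_+:=a_1\big(\epsilon+(1-\epsilon)\delta_+^{1/N}\big)<1. \tag{16}$$

Fix a threshold $b>0$. Run the scheme of Section IV-A with power $P_+$ when $\max_iV_{i,t}>b$, and with power $P_-$ otherwise. The power is a function of the drop history. Hence (7) and (13) hold with $\delta$ replaced by the value $\delta_t\in\{\delta_-,\delta_+\}$ in use at time $t$.

We first check stability. Either $\delta_t=\delta_+$ or $M_{S,t}\le b$, so
$$\delta_t^{\gamma_t/|S|}M_{S,t}\le\delta_+^{\gamma_t/N}M_{S,t}+b.$$
Thus (14) holds with $q_+$ in place of $q$ and with an added constant $a_1b$. The same induction bounds every $\mathbb E\{V_{i,t}\}$, and (11) and Lemma 1 give stability for every $b$.

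It remains to choose $b$ to meet the power constraint. Define
$$q_S(\theta)=a_S^\theta\big(\epsilon+(1-\epsilon)\delta_-^{\theta/|S|}\big).$$
Then $q_S(0)=1$. By (16) and $a_i>1$,
$$q_S'(0)=\frac1{|S|}\Big(\sum_{i\in S}\ln a_i-(1-\epsilon)\ln(1/\delta_-)\Big)<0.$$
Fix $\theta>0$ with $q_S(\theta)<1$ for every $S$. Raising (13) to the power $\theta$ and using $\delta_t\le\delta_-$ gives
$$\mathbb E\{M_{S,t+1}^\theta\}\le q_S(\theta)\,\mathbb E\{M_{S,t}^\theta\}+a_S^\theta\sum_{j\notin S}\mathbb E\{M_{S\cup\{j\},t}^\theta\}.$$

Neither the coefficients nor the initial values depend on $b$. Downward induction therefore gives $\sum_i\mathbb E\{V_{i,t}^\theta\}\le D$, with $D$ independent of $t$ and $b$. By Markov's inequality,
$$\mathbb E\{s_t^2\}\le P_-+P_+\Pr\big(\max_iV_{i,t}>b\big)\le P_-+P_+Db^{-\theta}.$$
This is at most $P$ once $b$ is large. ∎

## References

[1] L. Xu, Y. Mo and L. Xie, "Mean square stabilization of vector LTI systems over power constrained lossy channels," arXiv:1510.08999, 2015.

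[2] L. Xu, L. Xie and N. Xiao, "Mean square capacity of power constrained fading channels with causal encoders and decoders," arXiv:1509.04784, 2015.

[3] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, no. 8, 2007.

[4] J. S. Freudenberg, R. H. Middleton and V. Solo, "Stabilization and disturbance attenuation over a Gaussian communication channel," *IEEE Trans. Autom. Control*, vol. 55, no. 3, 2010.

[5] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[6] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, no. 3, 2005.

[7] P. Minero, M. Franceschetti, S. Dey and G. N. Nair, "Data rate theorem for stabilization over time-varying feedback channels," *IEEE Trans. Autom. Control*, vol. 54, no. 2, 2009.

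[8] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part II: vector systems," arXiv:cs/0610146, 2006.

[9] L. Xu, Y. Mo, L. Xie and N. Xiao, "Mean square stabilization of linear discrete-time systems over power-constrained fading channels," *IEEE Trans. Autom. Control*, vol. 62, no. 12, 2017.

[10] L. Xu, L. Xie and N. Xiao, "Mean square stabilization over Gaussian finite-state Markov channels," *IEEE Trans. Control Netw. Syst.*, 2018.

[11] L. Su, V. Gupta and G. Chesi, "Stabilization of linear systems across a time-varying AWGN fading channel," arXiv:1907.13024, 2019.

[12] G. C. Walsh, H. Ye and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, no. 3, 2002.

[13] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, 1993.

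[14] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[15] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, 1966.

[16] U. Kumar, J. Liu, V. Gupta and J. N. Laneman, "Stabilizability across a Gaussian product channel: necessary and sufficient conditions," *IEEE Trans. Autom. Control*, vol. 59, no. 9, 2014.

[17] A. Sahai and Q. Xu, "The anytime reliability of the AWGN+erasure channel with feedback," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2004.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
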